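# Pointwise Gromov Wasserstein and Prime Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pointwise Gromov Wasserstein (PoGroW) aligns two metric spaces by repeatedly drawing one pair of anchors from the current transport plan and matching the points by sorted distance to these anchors. We ask whether it succeeds on the easiest possible input: two copies of an $N$-point space with distinct distances. The answer is arithmetic. The probability of converging to the isometry is exactly the reciprocal of a divisor of $N$, whatever the step size, and it equals one for every such space if and only if $N$ is an odd prime. For these primes, $N^{O(\log N)}$ iterations suffice. For even $N$, $N^{\Theta(N)}$ iterations can be needed even when success is certain. In the correlated Gaussian Wigner model, we obtain the exact limiting success probability, with transitions at order $N$ iterations and at noise of order $N^{-2}$. Finally, on independent samples from one bounded density in dimension at least two, the cost of every plan that PoGroW can produce stays bounded away from zero.

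**Keywords** Gromov Wasserstein · Exact recovery · Synchronizing automata

## 1 Introduction

The Gromov Wasserstein (GW) distance (Mémoli, 2011) compares two metric measure spaces through the coupling that least distorts their pairwise distances. It needs no common ambient space, which explains its use for matching shapes and graphs. Its basic property is that it vanishes exactly on isomorphic spaces.

Computing it is a non convex quadratic problem, usually attacked through a sequence of linear transport problems (Peyré et al., 2016). Kerdoncuff et al. (2021) replace the cost of each linear problem by an average of $M$ matrices sampled from the current plan. For $M=1$, the linear problem is solved by sorting, in time $O(N\log N)$. The resulting algorithm, PoGroW, is proposed as an approximation of GW that returns a plan and uses distances only. However, their convergence bound gives no information when $M=1$. To our knowledge, nobody has asked whether PoGroW can recognize that two spaces are the same.

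We answer this question. Although PoGroW feeds its own output back into its sampling, its expected plan evolves linearly. It follows two walkers, one in each space, who both jump to their $r$-th nearest neighbor for a common random $r$. Recovery thus becomes a synchronization problem for an automaton attached to the metric. This leads to the exact success probability and to the list of all cardinalities for which success is guaranteed. It also gives worst-case iteration counts and a limit law on random inputs.

Section 2 fixes the notation and Sect. 3 discusses earlier work. Section 4 states our results for arbitrary spaces and Sect. 5 those for random ones. Complete proofs are in the appendices.

## 2 Background on GW and PoGroW

**Gromov Wasserstein** Let $\mathcal X$ and $\mathcal Y$ be metric spaces with $N\ge3$ points, uniform weights, and distance matrices $C^{\mathcal X}$ and $C^{\mathcal Y}$. A transport plan is a nonnegative matrix whose rows and columns sum to $1/N$. The GW problem minimizes $\mathcal E(T)=\mathcal E(T,T)$ over plans, where

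$$\mathcal E(T,T')=\sum_{i,j,k,l}\big|C^{\mathcal X}_{ij}-C^{\mathcal Y}_{kl}\big|^{\rho}\,T_{ik}T'_{jl},\qquad \rho\ge1 .$$

**Generic spaces** A space is *generic* if its $\binom N2$ distances are distinct. The *list* of $x\in\mathcal X$ is $f_0(x),\dots,f_{N-1}(x)$, the points of $\mathcal X$ sorted by distance to $x$. Thus $f_0$ is the identity, and we say that $f_r(x)$ has *rank* $r$ in the list. The corresponding maps of $\mathcal Y$ are denoted $g_r$.

The lists depend only on the order of the edges of the complete graph by length. Every order is realized by an open set of configurations in $\mathbb R^{N-1}$, because the edge lengths of a regular simplex can be perturbed freely.

**Pointwise Gromov Wasserstein** For anchors $(j,l)$, the sorted matching is the plan

$$P^{jl}=\frac1N\sum_{r=0}^{N-1}\delta_{(f_r(j),\,g_r(l))}.$$

It solves the one-dimensional transport problem between the distances to $j$ and the distances to $l$, for every $\rho\ge1$.

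**Algorithm 1** PoGroW (Kerdoncuff et al., 2021), with step $\alpha\in(0,1]$

1. Let $T_0$ be the uniform plan.
2. For $s=0,1,\dots$, draw $(j_s,l_s)\sim T_s$ and set $T_{s+1}=(1-\alpha)T_s+\alpha P^{j_sl_s}$.

The algorithm commutes with relabeling. When $\mathcal Y$ is an exact or noisy copy of $\mathcal X$, we may therefore assume that the hidden correspondence is $T^*=I/N$. We measure progress by the *overlap*

$$q_s=\operatorname{tr}T_s=1-\tfrac12\|T_s-T^*\|_1 .$$

For two copies of a generic space, $T^*$ is the only plan of zero cost.

## 3 Approaches to analyze anchor-based matching

**Guarantees for GW solvers** For losses bounded by $B$, Theorem 1 of Kerdoncuff et al. (2021) bounds the expected stationarity gap by a sum containing $B\sqrt{2N/M}$. At $M=1$, this exceeds the trivial bound $B$. Later guarantees concern other solvers (Li et al., 2022; Rioux et al., 2023; Liang & Yang, 2026; Marks et al., 2026) and do not apply to Algorithm 1.

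**Distance profiles** Distances to an anchor give a classical lower bound on GW (Mémoli, 2011) and a robust matching method (Hur & Khoo, 2023). Hur et al. (2026) build a hierarchy of lower bounds from several anchors. These works use the *cost* of the sorted matching. PoGroW discards that cost and iterates the matching itself.

**Synchronization and coalescence** The smallest image size of a composition of random maps is the coalescence number of Grimmett and Holmes (2019, 2025); see also arXiv:2612.29619. The equal-weight partition theorem of Friedman (1990) implies that, in our setting, this number divides $N$. We do not claim this fact, although our Lemma 2 gives a quantitative form of it. Primality is known to force synchronization in other classes of automata (Pin, 1978). We borrow a dimension argument from Kari (2003). Gusev (2014) gives automata with a sink state that random words synchronize exponentially slowly.

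Automata coming from metrics are more constrained than those in these works. For example, all divisors of $N$ occur as coalescence numbers of random maps with uniform marginals (Grimmett & Holmes, 2019), whereas no generic metric gives the value $N$ when $N$ is odd. Our negative results have to be built within these constraints.

**Random graph alignment** In the correlated Gaussian Wigner model, sorting leading eigenvectors has noise threshold $N^{-7/6}$ (Ganassali et al., 2022). Degree profiles tolerate noise of order $1/\log N$ (Ding et al., 2021), and constant correlation can be handled in polynomial time (Ding & Li, 2022). Theorem 4 places PoGroW on this scale.

## 4 Exact recovery by PoGroW

### 4.1 The rank automaton

A *word* is a composition of the maps $f_r$, and its *fibers* are the nonempty preimages of points. Let $\kappa(\mathcal X)$ be the smallest number of fibers of a word.

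Let $r_1,r_2,\dots$ be independent uniform ranks. Starting from an independent uniform pair $(x_0,y_0)$, define the *pair chain*

$$(x_t,y_t)=\big(f_{r_t}(x_{t-1}),\,g_{r_t}(y_{t-1})\big).$$

Write $K$ for its transition kernel and $D_t=\mathbb P(x_t=y_t)$. We will often use that $f_r(x)$ is uniform when $r$ is, for every $x$.

**Lemma 1** *We have $\mathbb E T_s=T_0\big((1-\alpha)I+\alpha K\big)^s$. Hence $\mathbb E q_s=\mathbb E D_{\beta_s}$, where $\beta_s\sim\mathrm{Bin}(s,\alpha)$.*

**Proof** The row $(j,l)$ of $K$ is $P^{jl}$, so $\mathbb E(T_{s+1}\mid T_s)=(1-\alpha)T_s+\alpha T_sK$. □

In the rest of this section, $\mathcal Y=\mathcal X$ is generic.

### 4.2 Convergence analysis

**Theorem 1** *The integer $\kappa=\kappa(\mathcal X)$ divides $N$. For every $\alpha\in(0,1]$,*

$$\mathbb P(T_s\to T^*)=\frac1\kappa,\qquad \mathbb P(q_s\to0)=1-\frac1\kappa .$$

**Proof** See Appendix A.1. A long random word has $\kappa$ fibers of equal size, and a martingale transfers this information to individual runs. □

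A run therefore finds the whole isometry or none of it, and tuning $\alpha$ or $\rho$ does not change the odds. Failure needs no symmetry. If $\mathcal X$ consists of two well separated clusters with the same number of points, each $f_r$ preserves or exchanges them. Then $\kappa\ge2$, however different their shapes are.

### 4.3 Particular case: a prime number of points

**Theorem 2** *PoGroW converges almost surely to $T^*$ on every generic $N$-point space if and only if $N$ is an odd prime. More precisely:*

1. *If $N$ is an odd prime, every generic space has $\kappa=1$.*
2. *If $N$ is even, some generic space has $\kappa=N$.*
3. *If $N=pm$ is odd, with $p$ prime and $m\ge3$, some generic space has $\kappa\ge p$.*

*The examples in 2 and 3 include open sets of configurations in $\mathbb R^{N-1}$.*

**Proof** Suppose that $f_1$ is a permutation. Along each of its cycles, the distance to the nearest neighbor cannot increase, so it is constant. By genericity, all cycles have length two and $N$ is even. For odd $N$ we thus have $\kappa<N$, and Theorem 1 gives the first claim.

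For even $N$, split the complete graph into $N-1$ perfect matchings and order its edges one matching after another. Every $f_r$ is then a permutation.

The third claim is proved in Appendix A.2. □

The third claim cannot be obtained from $p$ tight clusters of equal size, since the first claim applies to their centers. Our construction interleaves $p$ classes instead. For $N=9$, label the points $0,\dots,8$ and start the order with the edges

$$08,\,02,\,35,\,17,\,01,\,12,\,14,\,23,\,26,\,34,\,45,\,56,\,67,\,78,\,05,\,38,\,68,\,47 .$$

Continue with the remaining edges $xy$ such that $x+y\equiv0\pmod 3$, and finish with the others. Every $f_r$ permutes the residue classes modulo 3, and the success probability is exactly $1/3$.

### 4.4 Number of iterations

Primality also matters among the spaces on which success is certain.

**Theorem 3**

1. *If $\kappa(\mathcal X)=1$, then $\mathbb E(1-q_s)\le2e^{-\alpha s/(2\tau)}$ with $\tau=2N^{N+2}$.*
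2. *If $N$ is an odd prime, the same bound holds with $\tau=2N^{22\lceil\log_2N\rceil+1}$.*
3. *For every even $N\ge16$, there is a generic space with $\kappa=1$ such that, for all $s$ and $\alpha$,*
$$\mathbb E q_s\le\frac12+O(N^{-1/2})+s\,(7/N)^{N/2-2}.$$

**Proof** See Appendix A.3. For prime $N$, the smallest fiber doubles whenever time is multiplied by a fixed power of $N$. The lower bound uses two halves that can only mix after a long run of unlikely ranks. □

For fixed $\alpha$, the worst-case time to reach $\mathbb E q_s\ge3/4$ among spaces with $\kappa=1$ is therefore $N^{\Theta(N)}$ for even $N$. It is at most quasi-polynomial for prime $N$.

## 5 Random instances

### 5.1 Speed and robustness in the Wigner model

Let $A$ and $Z$ be independent symmetric matrices with independent standard Gaussian entries above the diagonal, and let $\sigma\ge0$. The distances of $\mathcal X$ and $\mathcal Y$ are the off-diagonal entries of $A$ and $A+\sigma Z$, mapped into $(1,2)$ by a strictly increasing function.

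**Theorem 4** *Fix $\alpha\in(0,1]$. Let $N\to\infty$ with $N^2\sigma\to\lambda\in[0,\infty]$ and $\alpha S/N\to\theta\in[0,\infty]$. Then $q_S$ converges in distribution to a Bernoulli variable with parameter*

$$\frac{1-e^{-(1+\lambda/\pi)\theta}}{1+\lambda/\pi},$$

*which is read as $0$ when $\lambda=\infty$.*

**Proof** See Appendix B.1. The pair chain enters the diagonal at rate $1/N$ and leaves it at rate $\lambda/(\pi N)$, with errors controlled uniformly in time. □

Without noise, order $N$ iterations are necessary and sufficient, so the total work is at least quadratic. When $N^{-2}\ll\sigma\ll N^{-1}$, a typical correct anchor pair still yields an almost perfect matching. PoGroW nevertheless fails for every choice of $S$, because it loses correct anchors faster than it finds them. The theorem concerns the current plan, and does not cover variants that evaluate past plans and keep the best one.

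### 5.2 Independent point clouds

Our last result covers those variants too, as well as restarts and varying step sizes.

**Theorem 5** *Let $\mu$ have a bounded density with bounded support in $\mathbb R^d$, $d\ge2$, and let $\mathcal X,\mathcal Y$ be independent $N$-samples from $\mu$. There is $c=c(\mu,\rho)>0$ such that, with probability tending to one, $\mathcal E(T)\ge c$ for every $T$ in the convex hull of $T_0$ and all the $P^{jl}$.*

**Proof** See Appendix B.2. A sorted matching sees the radii around its anchor, but not the directions. □

In contrast, $\min_T\mathcal E(T)\to0$. Indeed, its $\rho$-th root is at most twice the $\rho$-Wasserstein distance between the two samples. PoGroW is thus not a consistent estimator of GW in dimension two or more.

## 6 Conclusion

On two copies of a generic space, the success of PoGroW is governed by one divisor of $N$, and it is guaranteed exactly when $N$ is an odd prime. On Wigner inputs, PoGroW needs a linear number of iterations and tolerates noise up to order $N^{-2}$. These limits belong to the algorithm, since isometries of generic spaces are easy to find by other means. We have assumed uniform weights and no ties. We leave open whether the bound for primes can be made polynomial, and whether the examples for odd composite $N$ exist in a fixed dimension.

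## Appendix A: Exact recovery by PoGroW

### A.1 Success probability

**Goal and context** Let $F_t=f_{r_t}\circ\dots\circ f_{r_1}$, so that $(x_t,y_t)=(F_t(x_0),F_t(y_0))$. The partition into fibers of $F_t$ coarsens as $t$ grows. Let $\underline m_t$ and $\overline m_t$ be its smallest and largest fiber sizes.

**Necessary intermediate result**

**Lemma 2** *For all integers $s\ge0$ and $L\ge1$,*
$$\mathbb P\big(\underline m_{L(s+1)}<\overline m_s\big)\le N^2/\sqrt L .$$

**Proof** Fix an integer $1\le b<N$ and set
$$\Psi_t=\mathbb E\sum_z\big(|F_t^{-1}(z)|-b\big)_+\le N .$$
Let $p_t$ be the expected fraction of points lying in fibers of $F_t$ of size at most $b$. It is nonincreasing in $t$. We claim that

$$\Psi_{s+1+t}\ge\Psi_t+p_t\Psi_s. \tag{1}$$

Write $F_{s+1+t}=V\circ f_r\circ U$, where $U=F_s$, $V$ has the law of $F_t$, and $U,r,V$ are independent. Condition on $U$ and $V$, and split the points $z$ in two groups.

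- If $|V^{-1}(z)|>b$, we use that each $f_r(U(x))$ is uniform. The size of $F_{s+1+t}^{-1}(z)$ then has mean $|V^{-1}(z)|$. By Jensen's inequality, $z$ contributes at least $|V^{-1}(z)|-b$ on average.
- Any other $z$ contributes at least $\sum(|E|-b)_+$, the sum being over the fibers $E$ of $U$ that are sent to $z$. A given fiber of $U$ is sent to this second group with probability equal to the fraction of points in fibers of $V$ of size at most $b$.

Averaging over $U$ and $V$ proves (1).

Summing (1) over $t=0,s+1,\dots,(L-1)(s+1)$ gives $L\,p_{L(s+1)}\Psi_s\le N$. Since $\mathbb P(\underline m_t\le b)\le Np_t$ and $\mathbb P(\overline m_s>b)\le\Psi_s$, we get
$$\mathbb P(\underline m_{L(s+1)}\le b)\;\mathbb P(\overline m_s>b)\le N^2/L .$$
One of the two factors is at most $N/\sqrt L$, and hence so is $\mathbb P(\underline m_{L(s+1)}\le b<\overline m_s)$. Summing over $b$ concludes. □

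**Proof of Theorem 1** Almost surely, the sequence of ranks contains a word with $\kappa$ fibers. The partition therefore stabilizes with exactly $\kappa$ parts. Letting $L\to\infty$ and then $s\to\infty$ in Lemma 2 shows that these parts have equal sizes. Hence $\kappa$ divides $N$ and $D_t\to1/\kappa$.

Let $\Delta$ be the diagonal and $\Gamma$ the set of pairs that no word merges. Both are closed for $K$. The remaining pairs form a set $R$ from which $\Delta$ is accessible, so they are transient. By Lemma 1,
$$\sum_s\mathbb P\big((j_s,l_s)\in R\big)=\frac1\alpha\sum_t\mathbb P\big((x_t,y_t)\in R\big)<\infty .$$
Almost surely, the anchors eventually stay in $\Delta\cup\Gamma$.

Let $h(x,y)$ be the probability that the pair chain started at $(x,y)$ hits $\Delta$, and set $H_s=\langle T_s,h\rangle$. Since $Kh=h$,
$$H_{s+1}-H_s=\alpha\big(h(j_s,l_s)-H_s\big).$$
Thus $H_s$ is a bounded martingale. Its increments tend to zero, so $h(j_s,l_s)$ converges to its limit $H_\infty$. As $h=1$ on $\Delta$ and $h=0$ on $\Gamma$, there are two cases.

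- If $H_\infty=1$, the anchors are eventually in $\Delta$. Then $P^{j_sl_s}=T^*$ and $T_s\to T^*$.
- If $H_\infty=0$, they are eventually in $\Gamma$. Then $\operatorname{tr}P^{j_sl_s}=0$ and $q_s\to0$.

The first case has probability $\mathbb E H_\infty=H_0=\lim_tD_t=1/\kappa$. □

### A.2 Odd composite cardinalities

**Goal and context** Let $N=pm$ as in Theorem 2. The points are the pairs $(c,u)\in\mathbb Z_p\times\mathbb Z_m$, and $c$ is called the *color*. We order the edges so that every $f_r$ induces a permutation of the colors. Points of different colors can then never merge, which gives $\kappa\ge p$.

A *block* is a regular spanning subgraph with an order on its edges, such that for each $i$ the map sending a point to its $i$-th neighbor in the block induces a permutation of the colors. It suffices to partition the complete graph into blocks and to list them one after another.

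**Decomposition** An edge between colors $c$ and $c'$ has *type* $c+c'$. A regular spanning subgraph whose edges all have type $a$ is a block in any order, since it induces $c\mapsto a-c$. The edges from a color $c$ to a color $c'\ne c$ split into $m$ perfect matchings $\{(c,u)(c',u+h)\}_u$, indexed by the *shift* $h$.

For $j=1,\dots,(p-1)/2$, let $H_j$ be the Hamilton cycle through
$$v_i=(ij \bmod p,\ \lfloor i/p\rfloor),\qquad i=0,\dots,N-1 .$$
It uses one perfect matching between each two colors differing by $\pm j$. The shift is $1$ from color $-j$ to color $0$, and $0$ otherwise. These cycles are edge-disjoint, and together they use one matching between any two colors. The unused edges of each type therefore form an $(m-1)$-regular spanning subgraph.

Among the unused edges of type $-j$, choose a 2-regular spanning subgraph $Q_j$ made of:

- the matchings of shifts $0$ and $-1$ from color $-j$ to color $0$, which are unused because $m\ge3$;
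- a cycle of length $m$ inside the color $-j/2$;
- two unused matchings between each other pair of colors with sum $-j$.

The types $-j$ are distinct. Once the $Q_j$ are removed, what remains of each type is still regular, and is a block. It remains to turn each $H_j\cup Q_j$ into a block.

**Proof of Theorem 2, claim 3** We order $H_j\cup Q_j$ so that every point of color $c$ sees, in turn, the colors

$$-j-c,\quad c-j,\quad c+j,\quad -j-c. \tag{2}$$

Each edge of $Q_j$ will be declared *early*, *middle* or *late*. List the closing edge $v_{N-1}v_0$, then the early edges, then the path edges $v_0v_1,\dots,v_{N-2}v_{N-1}$, then the late edges. A middle edge $v_iv_{i'}$, with $i'\ge i+2$, is inserted just after $v_iv_{i+1}$. It thus comes after the path edges at $v_i$ and before those at $v_{i'}$. The choices are as follows.

- From color $-j$ to color $0$, the edges of shift $0$ are early and those of shift $-1$ are late, with two exceptions. The edge $(-j,m-1)(0,m-1)$ is late. The edge $(-j,0)(0,m-1)=v_{p-1}v_{(m-1)p}$ is middle.
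- On the cycle of length $m$, one edge $v_iv_{i'}$ with $i<i'$ is middle. The other edges form a path of even length from $v_i$ to $v_{i'}$. They alternate, starting with early and ending with late.
- All other cycles of $Q_j$ are even, and their edges alternate between early and late.

Every point except $v_{N-1}=(-j,m-1)$ now has one $Q_j$-edge before its path edges and one after. The point $v_{N-1}$ has both after.

This gives (2) at $v_1,\dots,v_{N-2}$. The point $v_0$ sees the colors $-j,-j,j,-j$, and $v_{N-1}$ sees $0,-2j,0,0$. These are (2) for $c=0$ and $c=-j$. The four maps in (2) are permutations of $\mathbb Z_p$, so $H_j\cup Q_j$ is a block. □

### A.3 Number of iterations

**Goal and context** For the two upper bounds, it suffices to show that $F_\tau$ is constant with probability at least $1/2$. Splitting time into intervals of length $\tau$ then gives $1-D_t\le2\cdot2^{-t/\tau}$, and Lemma 1 yields
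$$\mathbb E(1-q_s)\le2\big(1-\alpha(1-2^{-1/\tau})\big)^s\le2e^{-\alpha s/(2\tau)} .$$

**Proof of Theorem 3, claim 1** We start with the dimension argument of Kari (2003). Let $W_t$ be the space of functions $\varphi:\mathcal X\to\mathbb R$ such that $\sum_x\varphi(w(x))=\sum_x\varphi(x)$ for all words $w$ of length at most $t$. These spaces decrease, contain the constants, and satisfy
$$W_{t+1}=\{\varphi\in W_1:\ \varphi\circ f_r\in W_t\text{ for all }r\}.$$
They stop changing as soon as two consecutive ones agree, hence by $t=N-1$. Since a constant word exists, $W_{N-1}$ contains no indicator of a nonempty proper subset $E$. Padding with $f_0$, some word $w$ of length exactly $N-1$ therefore satisfies $|w^{-1}(E)|\ne|E|$.

For a random word $U$ of that length, $|U^{-1}(E)|$ has mean $|E|$ and variance at least $N^{1-N}$. Set $\Sigma_t=\mathbb E\sum_z|F_t^{-1}(z)|^2\le N^2$. With $U$ independent of $F_t$, the word $F_t\circ U$ has the law of $F_{t+N-1}$, so
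$$\Sigma_{t+N-1}\ge\Sigma_t+N^{1-N}\,\mathbb P(F_t\text{ is not constant}).$$
Hence $F_{L(N-1)}$ is not constant with probability at most $N^{N+1}/L$. Take $L=2N^{N+1}$. □

**Proof of Theorem 3, claim 2** Let $J=\lceil\log_2N\rceil$, $t_0=2N$ and $t_{i+1}=N^{10}(t_i+1)$. Recall that $f_1$ is not injective. By Lemma 2, with probability at least $1-e^{-2}-2JN^{-3}>1/2$, the word $F_{t_0}$ is not injective and $\underline m_{t_{i+1}}\ge\overline m_{t_i}$ for all $i<2J$.

On this event, suppose that $F_{t_{2J}}$ is not constant. Each $F_{t_i}$ then has strictly between $1$ and $N$ fibers. As $N$ is prime, $\underline m_{t_i}<\overline m_{t_i}$. A smallest fiber at time $t_i$ must thus merge with another one by time $t_{i+1}$, so that
$$\underline m_{t_{i+2}}\ge\overline m_{t_{i+1}}\ge2\,\underline m_{t_i}\qquad(i\le 2J-2).$$
This gives $\underline m_{t_{2J}}\ge2^J\ge N$, a contradiction. Finally, $t_{2J}\le2N^{22J+1}$. □

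**Proof of Theorem 3, claim 3** Let $N=2n$. The points are $x^+$ and $x^-$, with *label* $x\in\{1,\dots,n\}$ and *side* $\pm$.

*The order.* First list the edges within the sides, in lexicographic order of their labels, each $+$ edge being followed by its $-$ copy. Then list the edges between the sides by increasing larger label $x$. For a given $x\ge2$, use the order:

1. $x^+y^-$ and $x^-y^+$, for $y=1,\dots,x-2$;
2. $x^+x^-$;
3. $x^+(x-1)^-$ and $x^-(x-1)^+$.

Finally, place $1^+1^-$ just before $1^+n^+$, and move $n^-(n-1)^+$ just before $n^+n^-$.

In the list of $x^\pm$, the ranks $1,\dots,n-1$ hold the other points of the same side, by increasing label. For $1\le i\le n$, the rank $n-1+i$ holds the point of the other side with label $\eta_x(i)$. Here $\eta_x$ exchanges $x-1$ and $x$, and $\eta_1$ is the identity. There are two exceptions: $n^-$ uses the identity in place of $\eta_n$, and the ranks $n-1$ and $n$ are exchanged in the lists of $1^\pm$.

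Call a pair *opposite* if its points lie on different sides. An opposite pair is *mirror* if its labels agree. It is *near* if they differ by 1 or 2, and its *level* is then the smaller label. The lists give three facts.

(a) For any pair, at least $n-5$ of the ranks $n+1,\dots,2n-1$ switch the side of both points and give them equal labels. Such a rank merges a same-side pair, and turns an opposite pair into a mirror pair.

(b) A mirror pair goes to a mirror pair, except that one with label $n$ can also go to a near pair of level $n-1$.

(c) A near pair of level $x\ge2$ goes to a mirror pair for all but at most 7 ranks. These ranks lead to near pairs of level at least $x-1$.

To check (c), let $y$ be the larger label. The exceptional ranks are $0$, the at most two ranks $x\le r<y$, which give the labels $r$ and $r+1$, and the at most four ranks affected by $\eta_x$ or $\eta_y$.

*The space has $\kappa=1$.* It suffices to merge every pair, and by (a) we only need to treat mirror pairs. Such a pair can be sent to label $n$, and then to the labels $\{n-1,n\}$. For $x\ge2$, the rank $n+x-2$ sends an opposite pair with labels $\{x,x+1\}$ to one with labels $\{x-1,x\}$. From the labels $\{1,2\}$, the rank $n-1$ puts both points on the same side, and (a) merges them.

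*Merging is slow.* The initial pair is opposite with probability $1/2$, and it remains so while neither label is 1. Both walkers are uniform at all times, so the label 1 appears in the first $\lceil\sqrt N\rceil$ steps with probability $O(N^{-1/2})$. By (a), the pair chain therefore reaches a mirror pair with probability at least $1/2-O(N^{-1/2})$.

From there, by (b) and (c), merging requires an excursion through near pairs from level $n-1$ to level 1. Each excursion achieves this with probability at most $(7/N)^{n-2}$, and at most $t$ excursions start before time $t$. Hence
$$D_t\le\tfrac12+O(N^{-1/2})+t\,(7/N)^{n-2},$$
and Lemma 1 concludes. □

## Appendix B: Random instances

### B.1 The Wigner model

**Goal and context** Define
$$a(x,y)=\#\{r:f_r(x)=g_r(y)\},\qquad b(x,y)=a(x,y)\mathbf 1_{x\ne y},\qquad e(x)=N-a(x,x).$$
The pair chain enters the diagonal from $(x,y)$ with probability $b(x,y)/N$. It leaves the diagonal from $(x,x)$ with probability $e(x)/N$. We set $\ell=\lceil\log N\rceil$.

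**Necessary intermediate results**

**Lemma 3** *For any sequence $\sigma=\sigma_N$, we have $\mathbb P(\max b\le\ell)\to1$, and $\max_{x\ne y}|Kb(x,y)-1|\to0$ in probability.*

**Proof** Fix $u\ne v$ and a set $U\ni u,v$, and let $n=N-|U|$. Condition on the entries of $A$ and $Z$ in $U\times U$. Condition also on the unordered values, outside $U$, of row $u$ of $A$ and of row $v$ of $A+\sigma Z$.

In each of the two lists, the points outside $U$ now occupy a fixed set of $n$ ranks, in independent uniform orders. These two sets share $c$ ranks, with $n-|U|\le c\le n$. The number $a'$ of points outside $U$ having the same rank in both lists satisfies

$$\mathbb E a'=\frac cn,\qquad \mathbb P(a'\ge\ell)\le\binom c\ell\frac{(n-\ell)!}{n!}\le\frac1{\ell!}. \tag{3}$$

Each of $u$ and $v$ has rank 0 in exactly one of the lists, so $a'=a(u,v)$ when $U=\{u,v\}$. Since $\ell!$ grows faster than any power of $N$, a union bound proves the first claim.

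For the second claim we use an auxiliary sample, in the spirit of the symmetrization of Vapnik and Chervonenkis (1971). Let $\Phi$ be the Gaussian distribution function. Call an entry $A_{uz}$ *extreme* if $\Phi(A_{uz})\notin[N^{-1/2},1-N^{-1/2}]$. Let $\mathcal G$ be the event that $\max b\le\ell$ and that no row has more than $4\sqrt N$ extreme entries. By Chernoff's bound, $\mathbb P(\mathcal G)\to1$.

Fix $x\ne y$ and $\varepsilon>0$. Draw $m=\ell^4$ independent uniform ranks $r_i$, and set
$$u_i=f_{r_i}(x),\qquad v_i=g_{r_i}(y),\qquad \bar b=\frac1m\sum_{i=1}^m\min\{b(u_i,v_i),\ell\}.$$
Let $U=\{x,y,u_1,v_1,\dots,u_m,v_m\}$. The sample is *clean* if $|U|=2m+2$ and no entry $A_{u_iz}$ with $z\in U\setminus\{u_i,v_i\}$ is extreme.

Fix matrices in $\mathcal G$. The pairs $(u_i,v_i)$ are independent with uniform marginals, and $\mathbb P(u_i=v_i)\le\ell/N$. The sample is thus clean with probability $1-O(m^2/\sqrt N)$. By Hoeffding's inequality, $|\bar b-Kb(x,y)|\le\varepsilon/2$ with probability $1-o(1)$. For large $N$, it follows that

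$$\mathbb P\big(\mathcal G,\ |Kb(x,y)-1|>\varepsilon\big)\le2\,\mathbb P\big(\text{clean},\ |\bar b-1|>\varepsilon/2\big). \tag{4}$$

To bound the right-hand side, reveal the ranks $r_i$ and the rows $x,y$ of $A$ and $Z$. This determines $U$. Then reveal the entries in $U\times U$, which determine whether the sample is clean. Suppose that it is. The entries between $U\setminus\{x,y\}$ and the complement of $U$ still have their original product law. The variables $b(u_i,v_i)$ are therefore independent, and (3) applies to each of them.

For $z\in U\setminus\{u_i,v_i\}$, the rank of $z$ in the list of $u_i$ is a constant plus a $\mathrm{Bin}(n,\Phi(A_{u_iz}))$ variable, independent of the list of $v_i$. This binomial has variance at least of order $\sqrt N$, so its atoms are $O(N^{-1/4})$. The points of $U$ thus contribute $O(mN^{-1/4})=o(1)$ to the mean of $b(u_i,v_i)$.

Together with (3), this shows that each term of $\bar b$ has conditional mean $1+o(1)$. Hoeffding's inequality bounds (4) by $4\exp(-\varepsilon^2\ell^2/8)=o(N^{-2})$. A union bound over $(x,y)$ concludes. □

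**Lemma 4** *If $\lambda<\infty$, then $\frac1N\sum_xe(x)\to\lambda/\pi$ in probability and $\mathbb E\,e(x)^2=O(1)$. If $\lambda=\infty$, then for each fixed $L$ the fraction of points with $e(x)<L$ tends to zero in probability.*

**Proof** Fix $x$. Join two other points when their order differs in the two lists of $x$. Let $I$ be the number of edges of this graph, and let $J=\sum_u\deg(u)(\deg(u)-1)$. A point of degree 0 keeps its rank and a point of degree 1 does not. Hence
$$2I-J\le e(x)\le2I .$$

Each edge has probability $\arctan(\sigma)/\pi$. Given $A_{xu}$ and $Z$, the edges $uv$ are independent as $v$ varies, with probabilities at most $\sigma|Z_{xu}-Z_{xv}|$. So $\mathbb EJ=O(N^3\sigma^2)$. Disjoint edges are independent, so $\operatorname{Var}I\le\mathbb EI+\mathbb EJ$. For $\lambda<\infty$, we obtain
$$\mathbb EI\to\frac{\lambda}{2\pi},\qquad \mathbb E\,e(x)\to\frac\lambda\pi,\qquad \mathbb E\,e(x)^2=O(1).$$

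For $x\neq x'$, the variables $e(x)$ and $e(x')$ are independent given $(A_{xx'},Z_{xx'})$, with the same conditional mean. Their covariance is the variance of this mean. By Bessel's inequality and the symmetry between the $N-1$ entries of a row, it is at most $\operatorname{Var}e(x)/(N-1)$. Chebyshev's inequality proves the first claim.

Now let $\lambda=\infty$. Every edge has an endpoint whose rank changes, so $e(x)$ is at least the size of a maximum matching of the graph. This size is at least $I-J$. It is also nondecreasing in $\sigma$, because two affine functions of $\sigma$ cross at most once. We may thus compare with $\sigma=\lambda'/N^2$ for any fixed $\lambda'$. Chebyshev's inequality gives $e(x)\ge\lambda'/(4\pi)$ with probability $1-O(1/\lambda')-o(1)$. Therefore $e(x)\to\infty$ in probability, and Markov's inequality concludes. □

**Proof of Theorem 4** We condition on $A$ and $Z$. All error terms below hold in probability with respect to these matrices, uniformly in $t$.

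Let $d_t(z)=\mathbb P(x_t=y_t=z)\le1/N$. Then $D_{t+1}-D_t=\mathrm{in}_t-\mathrm{out}_t$, where
$$\mathrm{in}_t=\frac1N\mathbb E\,b(x_t,y_t)\le\frac\ell N,\qquad \mathrm{out}_t=\frac1N\sum_zd_t(z)e(z).$$
We have $\mathbb E\,b(x_t,y_t)=\mathbb E\,Kb(x_{t-1},y_{t-1})$ and $Kb(z,z)\le\ell\,e(z)/N$. Lemma 3 therefore gives, for $t\ge1$,

$$\big|N\,\mathrm{in}_t-(1-D_{t-1})\big|\le o(1)+\ell\,\mathrm{out}_{t-1}. \tag{5}$$

*The case $\lambda=\infty$.* Fix $L$. Lemma 4 and $d_t\le1/N$ give $\mathrm{out}_t\ge(L/N)(D_t-o(1))$. Set $G_t=D_t+(\ell/N)\,\mathrm{out}_{t-1}$, so that $G_t=D_t+o(1)$. By (5),
$$G_{t+1}\le G_t+\frac2N-\Big(1-\frac\ell N\Big)\mathrm{out}_t .$$
Thus $G_t$ increases by at most $2/N$ per step, and does not increase when $G_t\ge3/L$. Since $G_1=o(1)$, we get $\sup_tD_t\le3/L+o(1)$. As $L$ is arbitrary, Lemma 1 gives $\mathbb Eq_S\to0$.

*The mean when $\lambda<\infty$.* Here $\mathrm{out}_t\le N^{-2}\sum_ze(z)=O(1/N)$. Since $x_t$ is uniform and independent of the past,
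$$\sum_z\Big|d_t(z)-\frac{D_{t-1}}N\Big|\le\mathrm{in}_{t-1}+\mathrm{out}_{t-1}=o(1).$$
Each term of this sum is at most $1/N$. By the Cauchy–Schwarz inequality,
$$\Big|N\,\mathrm{out}_t-\frac{D_{t-1}}N\sum_ze(z)\Big|\le o(1)\Big(\frac1N\sum_ze(z)^2\Big)^{1/2}=o(1).$$
Let $\gamma=1+\lambda/\pi$. Combining this bound with (5), Lemma 4 and $D_t-D_{t-1}=o(1)$ yields
$$D_{t+1}=\Big(1-\frac\gamma N\Big)D_t+\frac{1+o(1)}N .$$
The errors are summed against a geometric series of total $N/\gamma$, and $D_0,D_1=o(1)$. Hence
$$\sup_{t\ge0}\Big|D_t-\frac{1-e^{-\gamma t/N}}\gamma\Big|=o(1).$$
As $\beta_S/N\to\theta$ in probability, Lemma 1 shows that $\mathbb Eq_S\to(1-e^{-\gamma\theta})/\gamma$.

*The law when $\lambda<\infty$.* We have $q_{s+1}=(1-\alpha)q_s+\alpha\,a(j_s,l_s)/N$. Given the past, $\chi_s=\mathbf 1_{j_s=l_s}$ is a Bernoulli variable of mean $q_s$, and
$$\mathbb E\,\big|a(j_s,l_s)/N-\chi_s\big|\le\delta:=\frac\ell N+\frac1{N^2}\sum_ze(z)=o(1).$$
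The function $v(q)=q(1-q)$ is 1-Lipschitz on $[0,1]$. Given the past, $v((1-\alpha)q_s+\alpha\chi_s)$ has mean $(1-\alpha^2)v(q_s)$. Therefore
$$\mathbb E\,v(q_{s+1})\le(1-\alpha^2)\,\mathbb E\,v(q_s)+\delta,$$
and $\mathbb E\,v(q_S)\le1/N+\delta/\alpha^2=o(1)$. Every limit law of $q_S$ is thus supported on $\{0,1\}$, and is identified by its mean. □

### B.2 Independent point clouds

**Goal and context** Denote the two samples by $(X_i)$ and $(Y_k)$, and let $\Lambda$ be the diameter of the support of $\mu$. Choose $\delta>0$ such that every ball of radius $\delta$ has mass at most $1/4$. By Hoeffding's inequality and a union bound, with probability tending to one, every $X_j$ is at distance at least $\delta$ from at least half of its sample.

**Necessary intermediate result** Let $x,x'$ lie in the support with $\|x-x'\|\ge\delta$, and let $\xi\sim\mu$. For $h>0$, set
$$\omega(R)=\sup_{c\in\mathbb R}\ \mathbb P\Big(\big|\|\xi-x'\|-c\big|<h\ \Big|\ \|\xi-x\|=R\Big).$$

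**Lemma 5** *There is $h>0$, depending only on $\mu$, such that $\mathbb E\,\omega(\|\xi-x\|)\le1/8$ for all such $x,x'$.*

**Proof** On the sphere $\|\xi-x\|=R$, the function $\|\xi-x'\|^2$ agrees with an affine function whose gradient has norm at least $2\delta$. For each $c$, the event therefore confines $\xi$ to a slab of width $w=2\Lambda h/\delta$. Since $d\ge2$, such a slab meets the sphere in an area at most $C_dR^{d-1}\sqrt{w/R}$. Multiplying by the bound on the density and integrating over $R\le\Lambda$ gives $\mathbb E\,\omega\le C_\mu\sqrt h$. □

**Proof of Theorem 5** Fix $j,l,j',l'$, and let $\psi$ be the permutation supporting $P^{jl}$. Condition on $\mathcal Y$, $X_j$ and $X_{j'}$, and assume that $\|X_j-X_{j'}\|\ge\delta$. Apply Lemma 5 with $x=X_j$ and $x'=X_{j'}$. By Hoeffding's inequality,
$$\sum_{i\ne j,j'}\omega(\|X_i-X_j\|)\le N/4$$
except with probability $e^{-\Omega(N)}$.

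Now condition also on the radii $\|X_i-X_j\|$. They determine $\psi$, and the points $X_i$ remain independent. A second application of Hoeffding's inequality shows that, except with probability $e^{-\Omega(N)}$, at least half of the indices $i$ satisfy
$$\big|\,\|X_i-X_{j'}\|-\|Y_{\psi(i)}-Y_{l'}\|\,\big|\ge h .$$
The same argument applies when $\psi$ is one of the $N$ cyclic shifts, whose plans average to $T_0$. A union bound makes all these $O(N^4)$ statements hold simultaneously.

Let $P$ be a sorted matching or the plan of a cyclic shift. We have shown that
$$\sum_{i,k}\big|C^{\mathcal X}_{ij'}-C^{\mathcal Y}_{kl'}\big|^\rho P_{ik}\ge h^\rho/2$$
for at least half of the indices $j'$ and for all $l'$. Every plan $T$ has uniform marginals, so $\mathcal E(P,T)\ge h^\rho/4$. If $T$ is a convex combination of such plans $P$, linearity in the first argument gives $\mathcal E(T)\ge h^\rho/4$. □
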